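\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{examplecont}[1]{\par\medskip\noindent\textit{#1.}\enspace\ignorespaces}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
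\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Higher Moments of Random Coefficients:\\ Support Conditions and Sharp Bounds\\ from the Full Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the joint distribution of outcomes and regressors in a short linear panel reveals about the moments of the random coefficients through order $r$, under moment homogeneity.
Botosaru and Powell (2026) show that these moments are identified over the model class exactly when no nonzero form of degree $r$ vanishes on the row spaces of the regressor support, and they obtain the full-data identified set for $r=2$.
We prove that their condition is necessary at every uniformly nondegenerate distribution, even when all of the data are used.
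We then extend it to a condition for finite bounds.
At odd orders the forms must vanish with a multiplicity set by the tails of the outcomes; excluding such forms is sufficient once the means are identified, and it is necessary under nondegeneracy and balanced tails.
We also characterize the closure of the full-data identified set at every order.
At third order, for outcomes unbounded in all directions, it is given by linear matrix inequalities in four conditional moments.
From the fourth order on, even the entire sequence of conditional moments does not determine it.
\end{abstract}

\noindent\textbf{Keywords:} random coefficients; panel data; partial identification; truncated moment problem; semidefinite programming.\\
\textbf{JEL codes:} C14, C23.

\section{Introduction}\label{sec:intro}

In a short panel with more random coefficients than periods, no unit's coefficients can be recovered from its own observations.
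Population moments of the coefficients may still be learned if they do not vary with the regressor history, a restriction known as moment homogeneity.
Botosaru and Powell (2026), henceforth BP, show that the moments of order $r$ are identified over the model class if and only if no nonzero form (homogeneous polynomial) of degree $r$ vanishes on all row spaces of the regressor support.

This support condition is demanding.
In a cross section, one binary regressor violates it at every order above the first.
For such designs BP describe the set of coefficient moments compatible with the first $r$ conditional moments of the outcomes, and they prove that for $r=2$ the rest of the data adds nothing.
For $r\ge3$ they do not characterize the identified set based on the full distribution.
It is therefore open whether skewness, kurtosis, or a higher co-moment is point identified at a given distribution, whether its bounds are finite, and what those bounds are.
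This paper takes up the three questions in turn.

Our first result makes the support theorem of BP hold distribution by distribution and relative to the full data.
Suppose the coefficients are not concentrated on an algebraic hypersurface of degree at most $r-1$, uniformly over histories.
Then every small perturbation of the moments that the conditional-moment equations allow can be realized without changing the distribution of the observables.
Hence the support condition is necessary at every such distribution.
The degree $r-1$ cannot be lowered, and uniformity cannot be dropped.

Our second and main result extends the support condition from point identification to finite bounds.
At even orders, the bounds are finite as soon as the means are identified.
At odd orders, the set of BP leaves every unidentified moment of the top order completely unrestricted, whereas the full data often bound it.
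Under a balance condition on the tails, the unbounded directions are exactly the forms of degree $r$ that vanish \emph{to order $m$} on the row spaces.
Here $m\le r$ is the largest integer for which the outcomes have a finite conditional moment of order
\[
(r-1)\,\frac{r-m+1}{r-m}.
\]
The condition of BP is the case $m=1$.
With $n$ hyperplane row spaces, their requirement $n\ge r+1$ for point identification becomes $nm\ge r+1$ for finite bounds.
In a cross section with $q$ Gaussian coefficients and generic support points, bounding all third moments takes about $q$ times fewer points than identifying them.

The remaining results describe the bounds.
At every order, the closure of the full-data identified set is given by a family of observable linear inequalities.
At third order, for outcomes that are unbounded in all directions, the family reduces to one linear matrix inequality per history.
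The matrix contains conditional \emph{fourth} moments of the outcomes, although fourth moments of the coefficients are neither restricted nor assumed to exist.
No reduction to moments is possible for $r\ge4$: two distributions can share all conditional moments and have different sharp bounds on the variance of a slope.

\subsection{Related literature}\label{sec:literature}

The closest work is BP, whose model and notation we adopt.
Their December 2026 revision adds two findings that bear on ours.
It shows that, when the support condition fails, \emph{some} pair of coefficient distributions independent of the regressors generates the same data with different moments.
It also gives a third-order example in which the full distribution tightens the bounds, so the observation that this can happen is theirs.
We treat an arbitrary nondegenerate distribution and determine the extent of the tightening.
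Hermann and Holzmann (2025) study the cross-sectional case.
They prove necessity of the second-order rank condition among nonsingular covariance matrices and bound the slope variance with a binary regressor.
For finitely many histories, the rank condition also appears in Bodmann, Ehler, and Gr\"af (2018).

With a binary regressor the slope is a treatment effect.
Hashimoto, Kawakami, and Tian (2026) bound its central moments using marginal moments of the potential outcomes.
They obtain no finite bounds on an odd central moment from marginal moments of the same or lower order, in line with Theorem~\ref{thm:mult}(iv).
Bernard, Chen, R\"uschendorf, and Vanduffel (2023) bound coskewness when all marginals of one joint distribution are given.
That problem corresponds to independence of coefficients and regressors.
Under moment homogeneity each history has its own joint distribution, and these share only finitely many moments.

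Dual descriptions of identified sets, in which the latent variables are optimized out, are due to Beresteanu, Molchanov, and Molinari (2011) and Schennach (2014), among others.
Lee (2026) applies them to dynamic random coefficient models, and proves nonidentification there by perturbing the coefficients while holding the data fixed.
Li (2026) shows that with unbounded latent variables such inequalities describe a ``moment closure,'' which may exceed the identified set.
The inequalities in Theorem~\ref{thm:sharp} are of this known type.
We add an interiority result that makes them sharp here, and an analysis of which of them are nontrivial.
Three classical ingredients are also used: the duality between multiple zeros and powers of linear forms (see Emsalem and Iarrobino, 1995), the interpolation theorem of Alexander and Hirschowitz (1995), and the moment indeterminacy of the cube of a normal variable (Berg, 1988).

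Section~\ref{sec:model} sets up the model.
Section~\ref{sec:ident} gives the support conditions for point identification and for finite bounds.
Section~\ref{sec:sharp} derives the sharp identified sets.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results and conclude.
All proofs are in the appendix.

\section{Model and Moment Representation}\label{sec:model}

\subsection{Random coefficient system}

The observables are $(Y,W)$, where
\begin{equation}\label{eq:model}
Y=WD,
\end{equation}
$W$ is a $T\times q$ regressor history, and $D\in\R^q$ is latent.
Let $\cW$ be the support of $W$ and $\cX=\bigcup_{w\in\cW}\row(w)$.
Let $\nu_w$ be the distribution of $Y$ given $W=w$, regarded as a measure on the column space $\col(w)$.
The abbreviation ``a.e.'' refers to the distribution of $W$.

Fix $r\ge2$.
For $d\in\R^q$, let $d^{[s]}\in\R^{Q_s}$ list the monomials of degree $s$, and let $d^{[\le r]}\in\R^{Q_{\le r}}$ stack $d^{[1]},\ldots,d^{[r]}$.
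A \emph{structure} is a Borel family $(F_w)$ of conditional distributions of $D$ given $W=w$.
It is \emph{homogeneous with moment vector $\delta$} if
\begin{equation}\label{eq:hom}
\int\|d\|^r\dd F_w<\infty
\quad\text{and}\quad
\int d^{[\le r]}\dd F_w=\delta
\qquad\text{for a.e. }w.
\end{equation}

\begin{assumption}[Moment homogeneity through order $r$]\label{ass:hom}
The data are generated through \eqref{eq:model} by a homogeneous structure $(F^0_w)$ with moment vector $\delta_0$.
\end{assumption}

\begin{definition}[Full-data identified set]
$\Theta^*$ is the set of moment vectors of all homogeneous structures that generate the observed joint distribution of $(Y,W)$.
\end{definition}

\begin{remark}[Integrability]\label{rem:int}
BP also require $\E\|D\|^r<\infty$.
This follows from \eqref{eq:hom} if $r$ is even or $\cW$ is finite, and the two models then coincide.
For odd $r$ and infinite $\cW$, Theorem~\ref{thm:local} and parts (i), (ii), and (iv) of Theorem~\ref{thm:mult} hold under either convention.
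In that case the other attainability statements refer to the conditional requirement \eqref{eq:hom}.
\end{remark}

\subsection{Moments as linear functionals}

Let $\cP_{\le r}$ be the polynomials on $\R^q$ of degree at most $r$, and let $|p|$ be the Euclidean norm of the coefficients of $p=\sum_bp_bd^b$.
For $c,\delta\in\R^{Q_{\le r}}$ put
\[
\langle c,p\rangle=\sum_{1\le|b|\le r}c_bp_b,
\qquad
L_\delta(p)=p(0)+\langle\delta,p\rangle .
\]
Thus $L_\delta(p)$ is the mean of $p$ under any distribution with moment vector $\delta$.
We regard $\R^{Q_s}$ as a coordinate subspace of $\R^{Q_{\le r}}$ and associate with $c\in\R^{Q_s}$ the form
\[
P_c(x)=\langle c,(x'd)^s\rangle,\qquad x\in\R^q.
\]

The directions left free by the conditional-moment equations at history $w$ are
\[
\cN(w)=\{c\in\R^{Q_{\le r}}:\langle c,g(wd)\rangle=0\text{ for every polynomial $g$ of degree at most }r\}.
\]
Let $\cN_{\le r}=\bigcap_{w\in\cW}\cN(w)$.
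By continuity, $c\in\cN_{\le r}$ if and only if $c\in\cN(w)$ for a.e.\ $w$.
Theorem~1 of BP gives
\[
\cN_{\le r}=\cN_1\times\cdots\times\cN_r,
\qquad
\cN_s=\{c\in\R^{Q_s}:P_c=0\text{ on }\cX\}.
\]
Their \emph{support condition} is $\cN_r=\{0\}$.
It is equivalent to $\cN_{\le r}=\{0\}$, because a form vanishing on $\cX$ can be multiplied by linear forms.
Their Theorem~9 shows that the identified set based on the first $r$ conditional moments of $Y$ is
\[
\Theta_I=(\delta_0+\cN_{\le r})\cap\cM_{\le r},
\]
where $\cM_{\le r}$ is the set of moment vectors of distributions on $\R^q$.
Both $\Theta^*$ and $\Theta_I$ are convex, and $\Theta^*\subseteq\Theta_I$.

\subsection{Two examples}

Both designs below are taken from BP.

\begin{example}[Binary regressor]\label{ex:binary}
Let $Y=D_0+XD_1$, where $X$ takes the values $0$ and $1$.
Writing $A_0=D_0$ and $A_1=D_0+D_1$, we observe $A_x$ when $X=x$.
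The conditional-moment equations fix the moments of each $A_x$ and leave all mixed moments of $(A_0,A_1)$ free.
\end{example}

\begin{example}[Two histories]\label{ex:two}
Let $q=3$ and $T=2$.
History $w^{(1)}$ reveals $(D_1,D_2)$ and history $w^{(2)}$ reveals $(D_1,D_3)$.
The forms vanishing on $\cX$ are the multiples of $x_2x_3$, so the free moments are those involving both $D_2$ and $D_3$.
\end{example}

\section{Identification}\label{sec:ident}

\subsection{The support condition at a given distribution}

Degenerate coefficients can be identified even when the support condition fails.
The following assumptions exclude this.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
For a.e.\ $w$, no nonzero polynomial of degree at most $r-1$ vanishes $F^0_w$-almost surely.
\end{assumption}

\begin{assumption}[Uniform nondegeneracy]\label{ass:und}
There are constants $B,\lambda>0$ such that, for a.e.\ $w$, the distribution $F=F^0_w$ satisfies
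\begin{equation}\label{eq:und}
\int_{\|d\|\le B}g^2\dd F\ge\lambda|g|^2
\qquad\text{for all }g\in\cP_{\le r-1}.
\end{equation}
\end{assumption}

Assumption~\ref{ass:nd} holds whenever $D$ has a conditional density.
For $r=2$ it says that $\Var(D)$ is nonsingular.
It implies \eqref{eq:und} with constants depending on $w$, because the null spaces of the quadratic forms on the left decrease with $B$ and have trivial intersection.
The two assumptions are therefore equivalent if $\cW$ is finite, or if the true $D$ is independent of $W$.
Since $\Theta^*$ depends only on the data, any homogeneous structure that generates the data may serve as $(F_w^0)$.

\begin{theorem}[Support condition relative to the full data]\label{thm:local}
Under Assumptions~\ref{ass:hom} and~\ref{ass:und}, there is $\varepsilon>0$, depending only on $(q,r,B,\lambda)$, such that
\begin{equation}\label{eq:ball}
\{\delta_0+c:c\in\cN_{\le r},\ \|c\|<\varepsilon\}
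\subseteq\Theta^*\subseteq\delta_0+\cN_{\le r}.
\end{equation}
Consequently, at the observed distribution:
\begin{enumerate}[label=(\roman*)]
\item a functional $a'\delta$ is point identified if and only if $a\perp\cN_{\le r}$;
\item the moments of order $r$ are point identified if and only if no nonzero form of degree $r$ vanishes on $\cX$.
\end{enumerate}
\end{theorem}

The proof moves each unit's coefficients within $\ker w$, which leaves its outcomes unchanged.
To raise the mean of a polynomial $p$, one moves along the projection of $\nabla p$ on $\ker w$.
This projection has degree at most $r-1$, which explains the degree in the assumptions.
The same argument gives (ii) when homogeneity is imposed at order $r$ alone.

\begin{proposition}[Limits of Theorem~\ref{thm:local}]\label{prop:opt}
Let $r\ge3$.
\begin{enumerate}[label=(\roman*)]
\item In Example~\ref{ex:two}, let $D=(Z_1,Z_1^{r-1},Z_2)'$, where $(Z_1,Z_2)$ is standard normal and independent of $W$.
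No nonzero polynomial of degree at most $r-2$ vanishes almost surely, and $\delta_0$ is interior to $\cM_{\le r}$.
Nevertheless $\Theta^*=\{\delta_0\}$.
\item Theorem~\ref{thm:local} fails for some countable regressor support if Assumption~\ref{ass:und} is replaced by Assumption~\ref{ass:nd}.
\end{enumerate}
\end{proposition}

In part (i), $\Theta_I$ has the same positive dimension as $\cN_{\le r}$, while $\Theta^*$ is a point.
Interiority in $\cM_{\le r}$, which drives the proof of Theorem~9 in BP, is thus not enough for nonidentification relative to the full data.

\subsection{A support condition with multiplicities}

We next ask when $\Theta^*$ is bounded.
A form \emph{vanishes to order $m$} on a set if it vanishes there together with all its partial derivatives of order less than $m$.
For odd $r\ge3$ define
\begin{equation}\label{eq:kappa}
\kappa_m=(r-1)\,\frac{r-m+1}{r-m}\quad(1\le m\le r-1),
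\qquad\kappa_r=\infty .
\end{equation}
These exponents increase from $\kappa_1=r$ through $\kappa_{r-1}=2r-2$.

\begin{definition}[Tail class]
The tail class $m(w)$ of a history is the largest $m\in\{1,\ldots,r\}$ such that $\|y\|\in L^{\kappa_m}(\nu_w)$.
Set
\begin{equation}\label{eq:U}
\cU_r=\{c\in\R^{Q_r}:P_c\text{ vanishes to order $m(w)$ on $\row(w)$ for a.e. }w\}.
\end{equation}
\end{definition}

The space $\cU_r$ is a subspace of $\cN_r$ and is determined by the observables.
Call $\nu_w$ \emph{two-sided} if every nonzero linear form on $\col(w)$ is unbounded above and below on the support of $\nu_w$.
The next assumption is used only for necessity.

\begin{assumption}[Balanced tails]\label{ass:tails}
For a.e.\ $w$: (a) if $m(w)\le r-1$, then $\nu_w$ is two-sided; (b) if $m(w)\le r-2$, then $\int_{\cC}\|y\|^{\kappa_{m(w)+1}}\dd\nu_w=\infty$ for every nonempty open cone $\cC$ in $\col(w)$.
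\end{assumption}

This holds for bounded outcomes, for two-sided outcomes with $2r-2$ conditional moments, and for outcomes that are nondegenerate elliptical on $\col(w)$, such as Gaussian or Student $t$.

\begin{theorem}[Support condition for finite bounds]\label{thm:mult}
Maintain Assumption~\ref{ass:hom}.
\begin{enumerate}[label=(\roman*)]
\item If $\cX$ does not span $\R^q$, then $\Theta^*$ is unbounded.
If it does, all moments of order at most $2\lfloor r/2\rfloor$ are bounded on $\Theta_I$, and hence on $\Theta^*$.
\end{enumerate}
Now let $r\ge3$ be odd and let $\cX$ span $\R^q$.
\begin{enumerate}[label=(\roman*),start=2]
\item If $a\perp\cU_r$, then $a'\delta$ is bounded on $\Theta^*$.
\item Under Assumptions~\ref{ass:nd} and~\ref{ass:tails}, $\delta_0+\cU_r\subseteq\Theta^*$.
The identified set for $a'\delta$ is then all of $\R$ whenever $a\not\perp\cU_r$.
In particular, $\Theta^*$ is bounded if and only if no nonzero form of degree $r$ vanishes to order $m(w)$ on $\row(w)$ for a.e.\ $w$.
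\item Under Assumption~\ref{ass:nd}, $\delta_0+\cN_r\subseteq\Theta_I$.
\end{enumerate}
\end{theorem}

By (iv), the first $r$ conditional moments either identify a moment of odd order $r$ or say nothing about it.
By (ii) and (iii), the full data reduce the space of unrestricted directions from $\cN_r$ to exactly $\cU_r$.

To see where the exponents come from, split $D$ into the observed part $Y$ and its component $V$ in $\ker w$.
The other histories bound $\E[\|V\|^{r-1}\mid W=w]$, because $r-1$ is even.
They need not bound the $r$th absolute moment.
By H\"older's inequality, a product of $j$ coordinates of $V$ and $r-j$ coordinates of $Y$ then has a bounded mean if $\|Y\|\in L^{\kappa_{j+1}}$.
The forms that annihilate all such products with $j<m$ are those vanishing to order $m$ on $\row(w)$.
Part (iii) shows that the data contain no other source of finite bounds.

\begin{remark}[One-sided outcomes]\label{rem:onesided}
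Assumption~\ref{ass:tails} cannot simply be omitted from (iii).
Take $r=3$ and $Y\ge0$ in Example~\ref{ex:binary}.
The Cauchy--Schwarz inequality at $X=0$ gives $\E[A_0^2A_1]^2\le\E[A_0^3]\,\E[A_0A_1^2]$.
At $X=1$ it gives $\E[A_0A_1^2]^2\le\E[A_1^3]\,\E[A_0^2A_1]$.
Together these bound both mixed moments, even if $Y$ has no fourth moment.
\end{remark}

\subsection{Implications of panel structure}

In this subsection $r\ge3$ is odd and Assumptions~\ref{ass:hom}, \ref{ass:nd}, and~\ref{ass:tails} hold.

\begin{corollary}[Hyperplane row spaces]\label{cor:hyper}
Suppose $\row(W)$ takes exactly $n$ values, all hyperplanes, each with positive probability.
Let $m_j$ be the largest tail class that occurs with positive probability together with the $j$th hyperplane.
Then $\Theta^*$ is bounded if and only if
\[
m_1+\cdots+m_n\ge r+1.
\]
\end{corollary}

Consider a random intercept and slope, a regressor with $2\le n\le r$ support points, and a common tail class.
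The bounds are finite exactly when the outcome has a finite absolute moment of order $\kappa_{\lfloor r/n\rfloor+1}$.
For a binary regressor this order is $r+1$.
With three support points it is $4$ for $r=3$, $16/3$ for $r=5$, and $15/2$ for $r=7$.

\begin{corollary}[Light tails]\label{cor:light}
Suppose $m(w)=r-1$ for a.e.\ $w$, as for nondegenerate Gaussian coefficients and $W\ne0$.
\begin{enumerate}[label=(\roman*)]
\item If $r>q$, then $\Theta^*$ is bounded if and only if $\cX$ spans $\R^q$.
\item Let $r=3$, $T=1$, and $q\ge2$.
For Lebesgue-almost every choice of $n$ support points, $\Theta^*$ is bounded if and only if $n\ge(q+1)(q+2)/6$.
The one exception is $q=5$, where the threshold is $8$ instead of $7$.
\end{enumerate}
\end{corollary}

Point identification in (ii) requires at least $Q_3=q(q+1)(q+2)/6$ support points.
The restriction $r>q$ in (i) matters.
If $D\sim N(0,I_3)$ and each history reveals one coordinate, then $x_1x_2x_3$ vanishes to order two on all three row spaces.
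The identified set for $\E[D_1D_2D_3]$ at $r=3$ is therefore the real line.

\section{Failure of the support condition: sharp identified sets}\label{sec:sharp}

\subsection{Arbitrary order}

For $p\in\cP_{\le r}$ define the observable quantity
\begin{equation}\label{eq:h}
h_w(p)=\int\inf\{p(d):wd=y\}\,\nu_w(\mathrm dy)\in[-\infty,\infty).
\end{equation}

\begin{theorem}[Sharp identified set relative to the data]\label{thm:sharp}
Under Assumptions~\ref{ass:hom} and~\ref{ass:nd},
\begin{equation}\label{eq:sharp}
\cl\Theta^*=\{\delta:\text{for a.e. }w,\ L_\delta(p)\ge h_w(p)\text{ for all }p\in\cP_{\le r}\}.
\end{equation}
For every $\delta$ in this set and every $t\in(0,1]$, the vector $(1-t)\delta+t\delta_0$ belongs to $\Theta^*$.
If $\cW=\{w_1,\ldots,w_n\}$, the sharp lower bound on $\E[f(D)]$, for $f\in\cP_{\le r}$, is the value of a finite-dimensional concave program:
\begin{equation}\label{eq:dual}
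\inf_{\delta\in\Theta^*}L_\delta(f)
=\max\Big\{\sum_{j=1}^nh_{w_j}(p_j):p_j\in\cP_{\le r},\ \sum_{j=1}^np_j=f\Big\}.
\end{equation}
\end{theorem}

Polynomials in $wd$ return the conditional-moment equations, and nonnegative polynomials return the inequalities that define $\cl\cM_{\le r}$.
The full data add information because the minimum in \eqref{eq:h} is taken separately for each value of the outcome.

\subsection{Third order}

Let $r=3$.
Let $z_w(y)$ be a finite list of quadratic forms spanning those that are square integrable under $\nu_w$.
If $Y$ has conditional fourth moments, one can take $z_w(y)=y^{[2]}$.
Write $z=z_w(wd)$, apply $L_\delta$ entrywise, and define
\begin{equation}\label{eq:H}
H_w(\delta)=
\begin{pmatrix}
1&L_\delta(d')&L_\delta(z')\\
L_\delta(d)&L_\delta(dd')&L_\delta(dz')\\
L_\delta(z)&L_\delta(zd')&\E[z_w(Y)z_w(Y)'\mid W=w]
\end{pmatrix}.
\end{equation}
This matrix is affine in $\delta$, and its last diagonal block is observed.

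\begin{theorem}[Third-order positive-semidefinite characterization]\label{thm:third}
Let $r=3$, maintain Assumptions~\ref{ass:hom} and~\ref{ass:nd}, and suppose $\nu_w$ is two-sided for a.e.\ $w$.
Then
\[
\cl\Theta^*=\{\delta\in\delta_0+\cN_{\le3}:H_w(\delta)\succeq0\text{ for a.e. }w\}.
\]
With finite regressor support, sharp bounds on linear functionals are thus values of semidefinite programs.
If $Y$ has conditional fourth moments, the bounds depend on each $\nu_w$ only through its first four moments.
\end{theorem}

The first two block rows and columns of $H_w$ form the second-order moment matrix of BP.
If no nonzero quadratic form on $\col(w)$ is square integrable at any history, only that matrix remains, and $\Theta^*$ and $\Theta_I$ have the same closure.

\begin{examplecont}{Example~\ref{ex:two} (continued: Gaussian outcomes)}
Let $D\sim N(0,I_3)$ be independent of $W$.
At $w^{(1)}$, the functions $1$, $D_1$, $D_2$, $D_1D_2$, $(D_1^2-1)/\sqrt2$, and $(D_2^2-1)/\sqrt2$ are observed and orthonormal.
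The condition $H_w\succeq0$ is Bessel's inequality for $D_3$ in this system, and $w^{(2)}$ is symmetric.
The closure of $\Theta^*$ is therefore given by
\[
\E[D_2D_3]^2+\E[D_1D_2D_3]^2+\tfrac12\max\big\{\E[D_2^2D_3]^2,\ \E[D_2D_3^2]^2\big\}\le1.
\]
None of the three third moments in this display is bounded on $\Theta_I$.
\end{examplecont}

\begin{proposition}[Binary regressor: closed-form bounds]\label{prop:binary}
In Example~\ref{ex:binary}, let $r=3$.
Suppose that for $x=0,1$ the distribution of $Y$ given $X=x$ is two-sided, with standard deviation $s_x$, skewness $\gamma_x$, and finite kurtosis $k_x$.
Put $\tau_x=(k_x-\gamma_x^2-1)^{1/2}$.
The identified set for $\E[(D_1-\E D_1)^3]$ is an interval with endpoints
\[
s_1^3\gamma_1-s_0^3\gamma_0\ \pm\ 3s_0s_1\sqrt{(s_0\gamma_0-s_1\gamma_1)^2+(s_0\tau_0+s_1\tau_1)^2}.
\]
The sharp bounds on $\Var(D_1)$ remain $(s_1\pm s_0)^2$, as in Hermann and Holzmann (2025).
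\end{proposition}

\subsection{Fourth and higher orders}

Two conditional moments determine the bounds at second order, and four determine them under the conditions of Theorem~\ref{thm:third}.
The pattern stops there.

\begin{theorem}[Conditional moments do not determine the bounds]\label{thm:fourth}
In Example~\ref{ex:binary} there are two distributions of $(Y,X)$ with the following properties.
Each is generated by a vector $D$ that is independent of $X$, has an almost everywhere positive density, and has moments of all orders.
They have the same distribution of $X$ and the same $\E[Y^k\mid X]$ for every $k\ge1$.
For every $r\ge4$, the sharp lower bound on $\Var(D_1)$ equals $10$ for the first and is at least $10+9\sqrt6/64$ for the second.
\end{theorem}

For both distributions, the sharp lower bound at $r=2$ and $r=3$ is $(\sqrt{15}-1)^2\approx8.25$.

\section{Discussion}\label{sec:discussion}

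BP show that replacing moment homogeneity by independence does not shrink $\Theta_I$.
Relative to the full data, the two restrictions can differ greatly.
Under independence the data determine $\E|x'D|^r$ for a basis of vectors $x$ whenever $\cX$ spans $\R^q$, so all moments through order $r$ are bounded.
Under moment homogeneity, the directions in $\cU_r$ remain unrestricted.

Our results have three limits.
Theorems~\ref{thm:sharp} and~\ref{thm:third} give sharp bounds on every linear functional but do not say which boundary points are attained.
For unbalanced tails the multiplicity condition is only sufficient, and the exact answer must be read from those two theorems.
Finally, the analysis concerns the population.
Inference on the bounds, which may be delicate near the tail thresholds \eqref{eq:kappa}, is not treated.

\section{Conclusion}\label{sec:conclusion}

At a uniformly nondegenerate distribution, the full data point identify the same linear functionals of the coefficient moments as the conditional-moment equations do.
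They can nevertheless turn infinite bounds into finite ones.
Point identification is governed by the forms that vanish on the row spaces of the regressors.
Finiteness of the bounds at odd orders is governed by the forms that vanish there with a multiplicity set by the tails of the outcomes.
The sharp bounds are semidefinite at third order for two-sided outcomes, and beyond it they depend on more than conditional moments.

\appendix
\section{Proofs}\label{app:proofs}

We take $\nu_w$ to be the distribution of $wd$ under $F_w^0$ and discard the null set of histories at which a maintained assumption fails.
For fixed $w$, let $\Pi$ be the orthogonal projector on $\ker w$, and let $w^+$ be the Moore--Penrose inverse.
The map $d\mapsto(y,v)=(wd,\Pi d)$ is a linear isomorphism onto $\col(w)\times\ker w$, with inverse $d=w^+y+v$.
We freely write polynomials in $d$ as polynomials in $(y,v)$.

Let $\cF(w)$ be the set of distributions on $\R^q$ with finite $r$th absolute moment under which $wd$ has distribution $\nu_w$.
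Let $\cK(w)$ be the set of their moment vectors.
It is convex, and $\delta_0\in\cK(w)\subseteq\delta_0+\cN(w)$.

\begin{lemma}[Reduction to single histories]\label{lem:select}
$\Theta^*=\{\delta:\delta\in\cK(w)\text{ for a.e. }w\}$.
If the distributions representing $\delta$ can be chosen with $\int\|d\|^r\dd F\le\beta(w)$ for a Borel function $\beta$, so can the structure.
\end{lemma}

\begin{proof}
The inclusion $\subseteq$ is immediate.
For the converse, give the set of distributions on $\R^q$ the weak topology, which is Polish.
The distribution of $wd$ under $F$ is continuous in $(w,F)$.
The map $w\mapsto\nu_w$ is Borel, and so is $F\mapsto\int g\dd F$ for every Borel $g\ge0$.
Hence the pairs $(w,F)$ such that $F\in\cF(w)$ has moment vector $\delta$, and obeys the bound if one is imposed, form a Borel set.
By the Jankov--von Neumann theorem (Kechris, 1995, Theorem~18.1), a Borel subset of a product of Polish spaces has a universally measurable selection defined on its projection.
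Such a selection $w\mapsto F_w$ agrees a.e.\ with a Borel map, which is the required structure.
\end{proof}

\begin{lemma}[Support function]\label{lem:support}
For $p\in\cP_{\le r}$, $\inf_{\delta\in\cK(w)}L_\delta(p)=h_w(p)$.
Hence
\[
\cl\cK(w)=\{\delta:L_\delta(p)\ge h_w(p)\text{ for all }p\in\cP_{\le r}\}.
\]
\end{lemma}

\begin{proof}
Let $v_1,v_2,\ldots$ be dense in $\ker w$, and put $g_n(y)=\min_{j\le n}p(w^+y+v_j)$.
The $g_n$ are $\nu_w$-integrable and decrease to the integrand in \eqref{eq:h}.
Thus $h_w(p)$ is well defined and $\int g_n\dd\nu_w\downarrow h_w(p)$.
Clearly $\int p\dd F\ge h_w(p)$ for $F\in\cF(w)$.
Let $j(y)$ be the first index attaining $g_n(y)$.
For $Y\sim\nu_w$, the distribution of $w^+Y+v_{j(Y)}$ lies in $\cF(w)$ and gives $p$ the mean $\int g_n\dd\nu_w$.
This proves the first claim.
The second holds because a closed convex set is the intersection of the closed half-spaces containing it.
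\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
There is $\varepsilon=\varepsilon(q,r,B,\lambda)>0$ with the following property.
Let $F$ have a finite $r$th absolute moment and moment vector $\delta$, and let it satisfy \eqref{eq:und}.
For every $w$ and every $c\in\cN(w)$ with $\|c\|<\varepsilon$, there is a distribution $\widetilde F$ with moment vector $\delta+c$ such that
\begin{equation}\label{eq:constraints}
wd\text{ has the same distribution under $\widetilde F$ and $F$},
\qquad
\int\|d\|^r\dd\widetilde F\le\int(1+\|d\|)^r\dd F.
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the set of differences $\tilde\delta-\delta$, where $\tilde\delta$ is the moment vector of some $\widetilde F$ satisfying \eqref{eq:constraints}.
It is a convex subset of $\cN(w)$ containing $0$.
Fix a unit vector $e\in\cN(w)$, and put $p(d)=e'd^{[\le r]}$ and $g=\Pi\nabla p$.

\emph{The projected gradient is not small.}
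The polynomial $p_0(d)=p(d-\Pi d)=p(w^+wd)$ is a polynomial in $wd$, so $\langle e,p_0\rangle=0$.
Hence $|p-p_0|\ge\langle e,p-p_0\rangle=1$.
Moreover,
\[
p(d)-p_0(d)=\int_0^1d'g(d-t\Pi d)\dd t,
\]
and $\|d-t\Pi d\|\le\|d\|$ for $t\in[0,1]$.
Therefore $\sup_{\|d\|\le1}|p(d)-p_0(d)|\le\sup_{\|d\|\le1}\|g(d)\|$.
By equivalence of norms on polynomials of bounded degree, $\sum_j|g_j|^2\ge\eta$ for some $\eta=\eta(q,r)>0$.
Each $g_j$ has degree at most $r-1$, so \eqref{eq:und} gives $\int_{\|d\|\le B}\|g\|^2\dd F\ge\lambda\eta$.

\emph{A step along it raises the mean of $p$.}
Choose $C=C(q,r,B)$ that bounds $\|\nabla p\|$ and the operator norm of $\nabla^2p$ on the ball of radius $B+1$, for all unit vectors $e$.
For $D\sim F$, set
\[
\widetilde D=D+C^{-1}g(D)\,1\{\|D\|\le B\}.
\]
Then $w\widetilde D=wD$ and $\|\widetilde D-D\|\le1$, so \eqref{eq:constraints} holds.
Since $(\nabla p)'g=\|g\|^2$, Taylor's theorem gives
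\[
p(\widetilde D)-p(D)\ge\frac1{2C}\|g(D)\|^2\,1\{\|D\|\le B\}.
\]
Taking expectations, $\sup_{s\in S}e's\ge\varepsilon:=\lambda\eta/(2C)$.

\emph{Separation.}
If $c\in\cN(w)\setminus S$, separation within $\cN(w)$ yields a unit vector $e\in\cN(w)$ with $e'c\ge\sup_{s\in S}e's\ge\varepsilon$.
Hence $\|c\|\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $c\in\cN_{\le r}$ with $\|c\|<\varepsilon$.
Lemma~\ref{lem:perturb} applied to $F^0_w$ gives $\delta_0+c\in\cK(w)$ for a.e.\ $w$, and Lemma~\ref{lem:select} gives $\delta_0+c\in\Theta^*$.
Taking $\beta(w)=\int(1+\|d\|)^r\dd F_w^0$ shows that the new structure has $\E\|D\|^r<\infty$ whenever the true one does.
The second inclusion in \eqref{eq:ball} follows from $\Theta^*\subseteq\Theta_I$.
Statements (i) and (ii) follow from \eqref{eq:ball} and $\cN_{\le r}=\cN_1\times\cdots\times\cN_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
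(i) Let $F^*$ be the distribution of $D$ and put $g=d_2-d_1^{r-1}$.
The support of $F^*$ is $\{g=0\}$.
A nonzero polynomial vanishing there is divisible by $g$, so it has degree at least $r-1$.
If $\delta_0$ were a boundary point of $\cM_{\le r}$, a supporting hyperplane would give a nonzero $p\in\cP_{\le r}$ with $p\ge0$ and $\int p\dd F^*=0$.
Then $p$ and $\partial p/\partial d_2$ vanish on $\{g=0\}$, so $g^2$ divides $p$.
This is impossible because $2r-2>r$.

Let $(F_w)$ be any homogeneous structure generating the data, and write
\[
g^2=(d_2^2-2d_1^{r-1}d_2)+d_1^{2r-2}.
\]
The term in parentheses has degree $r$ and is observed at $w^{(1)}$, so its mean at every history is determined by the data.
The last term is observed at every history.
Hence
\begin{equation}\label{eq:g2}
\int g^2\dd F_w=\int g^2\dd F^0_w\qquad\text{for all }w\in\cW.
\end{equation}
The right side is zero.
Under $F_{w^{(2)}}$, therefore, $d_2=d_1^{r-1}$ almost surely and $(d_1,d_3)$ is standard normal.
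Thus $F_{w^{(2)}}=F^*$ and $\Theta^*=\{\delta_0\}$.

(ii) The set $\cM_{\le r}$ lies between the convex hull of $\{d^{[\le r]}:d\in\R^q\}$ and its closure, so $\delta_0$ is interior to that hull.
Hence $\delta_0$ is the moment vector of a mixture $G$ of a finitely supported distribution and $N(0,I_3)$, with positive weight on the latter.
Let $\cW$ consist of $w^{(1)}$ and the matrices $nw^{(2)}$, $n\ge1$.
Take $F^0_w=G$ at $w^{(1)}$, and $F_w^0=(1-1/n)F^*+G/n$ at $nw^{(2)}$.
Assumptions~\ref{ass:hom} and~\ref{ass:nd} hold, and \eqref{eq:g2} holds as before.
Since $gd_3$ has degree $r$, every $\delta\in\Theta^*$ satisfies
\[
L_\delta(gd_3)^2\le L_\delta(d_3^2)\,\frac1n\int g^2\dd G\qquad\text{for all }n.
\]
So $L_\delta(d_2d_3)=L_\delta(d_1^{r-1}d_3)$, which is observed at $w^{(2)}$.
Thus $\E[D_2D_3]$ is point identified, although $x_2x_3$ vanishes on $\cX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
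By Lemma~\ref{lem:support}, the right side of \eqref{eq:sharp} is $\{\delta:\delta\in\cl\cK(w)\text{ for a.e. }w\}$.
It contains $\Theta^*$, and it is closed because a countable union of null sets is null.
Under Assumption~\ref{ass:nd}, $F_w^0$ satisfies \eqref{eq:und} with constants depending on $w$.
By Lemma~\ref{lem:perturb}, $\delta_0$ is then in the relative interior of $\cK(w)$.
If $\delta\in\cl\cK(w)$ and $t\in(0,1]$, it follows that $(1-t)\delta+t\delta_0\in\cK(w)$ (Rockafellar, 1970, Theorem~6.1).
Lemma~\ref{lem:select} gives the second claim, and letting $t\downarrow0$ gives \eqref{eq:sharp}.

For finite support, $\Theta^*=\bigcap_j\cK(w_j)$, and these sets share the relative interior point $\delta_0$.
The support function of such an intersection is the infimal convolution of the support functions, with the infimum attained (Rockafellar, 1970, Corollary~16.4.1).
By Lemma~\ref{lem:support} and a change of sign, this is \eqref{eq:dual}.
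\end{proof}

\begin{lemma}[Vacuous inequalities]\label{lem:tails}
Let $r\ge3$ be odd.
Suppose the degree-$r$ part of $p\in\cP_{\le r}$ is nonzero and has degree $j\ge1$ in $v$.
Then $h_w(p)=-\infty$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $j=r$;
\item $j=r-1$ and $\nu_w$ is two-sided;
\item $j\le r-2$ and $\int_\cC\|y\|^{\kappa_{j+1}}\dd\nu_w=\infty$ for every nonempty open cone $\cC$ in $\col(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the degree-$r$ part as $\sum_{i\le j}f_i(y,v)$, where $f_i$ is homogeneous of degree $r-i$ in $y$ and $i$ in $v$.
Since $f_j$ is a nonzero form of odd degree, $f_j(y_0,v_0)<0$ at some point.
For some $C>0$, all $y$, and all $t\ge0$,
\begin{equation}\label{eq:ray}
p(y,tv_0)\le t^jf_j(y,v_0)+Ct^{r-1}+C\Big(1+\|y\|^{r-1}+\sum_{i<j}\|y\|^{r-i}t^i\Big).
\end{equation}

(a) Here $f_r$ does not depend on $y$, and the right side tends to $-\infty$ as $t\to\infty$, for every $y$.

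(b) Here $f_{r-1}(\cdot,v_0)$ is a nonzero linear form, so $\{y:f_{r-1}(y,v_0)<-C\}$ has positive $\nu_w$-measure.
On that set the right side tends to $-\infty$.

(c) By continuity and homogeneity, there are $\eta>0$ and an open cone $\cC\ni y_0$ on which $f_j(y,v_0)\le-3\eta\|y\|^{r-j}$.
For $y\in\cC$ choose
\[
t=\big(\eta\|y\|^{r-j}/C\big)^{1/(r-1-j)},
\qquad\text{so that}\qquad
Ct^{r-1}=\eta\|y\|^{r-j}t^j.
\]
As $\|y\|\to\infty$ we have $t/\|y\|\to\infty$, so the last term of \eqref{eq:ray} is $o(\|y\|^{r-j}t^j)$.
For all $y\in\cC$ of sufficiently large norm, therefore,
\[
\inf_vp(y,v)\le-\eta\|y\|^{r-j}t^j=-\eta'\|y\|^{(r-j)(r-1)/(r-1-j)}=-\eta'\|y\|^{\kappa_{j+1}},
\]
with a constant $\eta'>0$.
Integrating gives $h_w(p)=-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
(i) If $u\ne0$ is orthogonal to $\cX$, replacing $D$ by $D+tu$ preserves the data and homogeneity and shifts the mean by $tu$.
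Suppose instead that $x_1,\ldots,x_q\in\cX$ form a basis, and let $s=2\lfloor r/2\rfloor$.
Then $\|d\|^s\le C\sum_j(x_j'd)^s$ for some $C$.
Each $L_\delta((x_j'd)^s)$ is constant on $\delta_0+\cN_{\le r}$.
So there is $K<\infty$ such that
\begin{equation}\label{eq:K}
\int\|d\|^s\dd F\le K\qquad\text{for every $F$ whose moment vector is in }\Theta_I.
\end{equation}
This bounds all moments of order at most $s$.

For the remaining parts $s=r-1$.
Let $\cA(w)$ be the space of forms of degree $r$ whose degree in $v$ is less than $m(w)$.
For $c\in\R^{Q_r}$ and a multi-index $b$ with $|b|\le r$,
\[
\partial^bP_c(x)=\frac{r!}{(r-|b|)!}\,\big\langle c,(x'd)^{r-|b|}d^b\big\rangle .
\]
As $x$ ranges over $\row(w)$, $x'd$ ranges over the linear forms in $y$, whose $k$th powers span the forms of degree $k$ in $y$.
Hence the polynomials $(x'd)^{r-|b|}d^b$ with $x\in\row(w)$ and $|b|<m(w)$ span $\cA(w)$.
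It follows that
\begin{equation}\label{eq:apolar}
\cU_r=\{c\in\R^{Q_r}:\text{for a.e. }w,\ \langle c,f\rangle=0\text{ for all }f\in\cA(w)\}.
\end{equation}

(ii) By (i), it suffices to bound $L_\delta(f)$ for a form $f$ of degree $r$ that is annihilated by $\cU_r$.
Let $\Delta$ be a countable dense subset of $\Theta^*$.
There is a set $\cW_0$ of probability one such that $\Delta\subseteq\cK(w)$ for all $w\in\cW_0$.
Any $c$ that annihilates $\cA(w)$ for all $w\in\cW_0$ lies in $\cU_r$ by \eqref{eq:apolar}, and so annihilates $f$.
By finite-dimensional duality, $f=f_1+\cdots+f_n$ with $f_i\in\cA(w_i)$ and $w_i\in\cW_0$.

Fix $i$ and $\delta\in\Delta$, and let $F\in\cF(w_i)$ have moment vector $\delta$.
For $0\le j<m(w_i)$, H\"older's inequality and \eqref{eq:K} give
\[
\int\|y\|^{r-j}\|v\|^j\dd F\le K^{j/(r-1)}\,\big\|\,\|y\|\,\big\|_{L^{\kappa_{j+1}}(\nu_{w_i})}^{r-j}.
\]
The right side is finite and does not depend on $\delta$.
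Since $|f_i(y,v)|\le C_i\sum_{j<m(w_i)}\|y\|^{r-j}\|v\|^j$, each $L_\delta(f_i)$ is bounded on $\Delta$.
Hence $L_\delta(f)$ is bounded on $\Delta$, and by density on $\Theta^*$.

(iii) Let $c\in\cU_r$.
Fix a history $w$ at which Assumption~\ref{ass:tails} holds and $c$ annihilates $\cA(w)$; this is true for a.e.\ $w$.
If the degree-$r$ part of $p$ has degree $j\ge m(w)$ in $v$, one of the cases of Lemma~\ref{lem:tails} applies, because the exponents \eqref{eq:kappa} are increasing.
So $h_w(p)>-\infty$ forces the degree-$r$ part of $p$ into $\cA(w)$, and then $\langle c,p\rangle=0$.
Thus $L_{\delta_0+2c}(p)\ge h_w(p)$ for every $p\in\cP_{\le r}$.
Theorem~\ref{thm:sharp} with $t=1/2$ gives $\delta_0+c\in\Theta^*$.
The remaining claims follow from this and (ii).

(iv) Let $c\in\cN_r$ and suppose $\delta_0+c\notin\cM_{\le r}$.
Separation gives a nonconstant $p\in\cP_{\le r}$ with $p\ge0$ on $\R^q$ and $L_{\delta_0+c}(p)\le0$.
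A nonnegative polynomial has even degree, so $\deg p\le r-1$ and $\langle c,p\rangle=0$.
Then $L_{\delta_0}(p)=0$, contradicting Assumption~\ref{ass:nd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
If $n=1$, then $\cX$ does not span and $m_1\le r$, so both conditions fail.
If $n\ge2$, then $\cX$ spans.
A form vanishes to order $m$ on the hyperplane $\{\ell=0\}$ if and only if $\ell^m$ divides it, as one sees by taking $\ell$ as a coordinate.
By unique factorization, $c\in\cU_r$ if and only if $\prod_j\ell_j^{m_j}$ divides $P_c$, where $\ell_j$ defines the $j$th hyperplane.
A nonzero such form exists exactly when $\sum_jm_j\le r$.
Apply Theorem~\ref{thm:mult}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:light}]
(i) Spanning is necessary by Theorem~\ref{thm:mult}(i).
Suppose it holds and let $c\in\cU_r$.
By continuity, $P_c$ vanishes to order $r-1$ on all of $\cX$.
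Choose coordinates whose basis vectors lie in $\cX$.
Vanishing to order $r-1$ at the $j$th basis vector means that $P_c$ has degree at most one in $x_j$.
A nonzero $P_c$ would then have degree at most $q<r$.
So $\cU_r=\{0\}$.

(ii) We use the cubic case of the theorem of Alexander and Hirschowitz (1995).
For $n$-tuples of points in a nonempty Zariski-open subset of $(\mathbb C^q)^n$, the cubic forms vanishing to order two at all the points form a space of dimension $\max\{Q_3-nq,0\}$.
The only exception is $(q,n)=(5,7)$, where the dimension is one.
The open set contains Lebesgue-almost every real tuple, and for real points the real and complex dimensions agree.
Finally, $Q_3/q=(q+1)(q+2)/6\ge q$, so almost every tuple with at least this many points spans $\R^q$.
Apply Theorem~\ref{thm:mult}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
By Theorem~\ref{thm:sharp} and Lemma~\ref{lem:support}, it suffices to show that
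\[
\cl\cK(w)=\{\delta\in\delta_0+\cN(w):H_w(\delta)\succeq0\}.
\]
Put $\phi(d)=(1,d',z')'$.
If $F\in\cF(w)$ has moment vector $\delta$, then $H_w(\delta)=\int\phi\phi'\dd F\succeq0$.
The set on the right is closed, so it contains $\cl\cK(w)$.

Conversely, let $\delta$ belong to that set, and let $p\in\cP_{\le3}$ have $h_w(p)>-\infty$.
We must show $L_\delta(p)\ge h_w(p)$.
By Lemma~\ref{lem:tails}(a) and (b), the cubic part of $p$ has degree at most one in $v$.
In linear coordinates on $\ker w$, therefore,
\[
p=v'Av+2b(y)'v+g(y),
\]
where $A$ is a constant symmetric matrix, $\deg b\le2$, and $\deg g\le3$.
The infimum over $v$ is finite for $\nu_w$-almost every $y$.
Hence $A\succeq0$ and $(I-AA^+)b(y)=0$ almost surely.
By Assumption~\ref{ass:nd}, this equality holds for every $y\in\col(w)$.
With $\beta=(A^+)^{1/2}b$ we obtain
\[
p=\|A^{1/2}v+\beta(y)\|^2-\|\beta(y)\|^2+g(y),
\qquad
h_w(p)=\int\big(g-\|\beta\|^2\big)\dd\nu_w .
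\]
Since $h_w(p)$ is finite, $\beta$ is square integrable.
So is its affine part, and hence so is its quadratic part, which therefore equals $Jz$ for some matrix $J$.
We can thus write $A^{1/2}v+\beta(y)=\Xi\phi(d)$, where the last block of $\Xi$ is $J$.

Split $p=\psi+\chi$ with
\[
\psi=\|\Xi\phi\|^2-\|Jz\|^2,
\qquad
\chi=\|Jz\|^2-\|\beta\|^2+g.
\]
The quartic terms cancel, so both have degree at most three.
By the definition of $H_w$,
\[
L_\delta(\psi)=\tr\big(\Xi H_w(\delta)\Xi'\big)-\int\|Jz\|^2\dd\nu_w.
\]
Because $\chi$ is a polynomial in $y$ and $\delta-\delta_0\in\cN(w)$,
\[
L_\delta(\chi)=\int\chi\dd\nu_w=\int\|Jz\|^2\dd\nu_w+h_w(p).
\]
Adding the two gives $L_\delta(p)-h_w(p)=\tr(\Xi H_w(\delta)\Xi')\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Taking $A_0$, $A_1$, and $X$ independent with the observed marginals generates the data.
This structure satisfies Assumption~\ref{ass:nd}, since both $A_x$ have infinite support.
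So Theorem~\ref{thm:third} applies.

Let $S_x$ be $A_x$ standardized by its identified mean and variance.
Affine coordinates on $\delta_0+\cN_{\le3}$ are $\rho=\E[S_0S_1]$ and $\xi_x=\E[S_x^2S_{1-x}]$, $x=0,1$.
Given $X=x$, the functions $1$, $S_x$, and $(S_x^2-\gamma_xS_x-1)/\tau_x$ are orthonormal.
The candidate inner products of $S_{1-x}$ with them are $0$, $\rho$, and $(\xi_x-\gamma_x\rho)/\tau_x$, and its candidate second moment is one.
By a Schur complement, the two matrix inequalities read
\[
\rho^2+(\xi_x-\gamma_x\rho)^2/\tau_x^2\le1,\qquad x=0,1.
\]
Now $D_1-\E D_1=s_1S_1-s_0S_0$.
Its variance is $s_0^2+s_1^2-2s_0s_1\rho$, and $\rho$ ranges over $[-1,1]$.
Its third moment is $s_1^3\gamma_1-s_0^3\gamma_0+3s_0s_1(s_0\xi_0-s_1\xi_1)$.
For given $\rho$, the extremes of $s_0\xi_0-s_1\xi_1$ are
\[
(s_0\gamma_0-s_1\gamma_1)\rho\pm(s_0\tau_0+s_1\tau_1)\sqrt{1-\rho^2}.
\]
Optimizing over $\rho$ gives the stated endpoints.
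\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourth}]
Let $Z$ be standard normal with density $\varphi$.
Following the construction of Berg (1988), let $\widetilde Z$ have density
\[
\varphi(z)\Big[1+\tfrac12\cos\Big(\tfrac{\sqrt3}2z^2+\tfrac\pi3\Big)\Big].
\]
From $\E[Z^{2n}e^{i\sqrt3Z^2/2}]=\E[Z^{2n}]\,(1-i\sqrt3)^{-n-1/2}$ and $1-i\sqrt3=2e^{-i\pi/3}$, we get
\[
\E[\widetilde Z^{2n}]=\E[Z^{2n}]\big(1-2^{-n-3/2}\sin(n\pi/3)\big),\qquad n\ge0.
\]
The case $n=0$ confirms that the density integrates to one.
Odd moments vanish by symmetry, so $Z^3$ and $\widetilde Z^3$ have the same moments of all orders.
However, $\E[\widetilde Z^4]=3-3\sqrt6/32$.

In both data distributions let $\Pr\{X=1\}=1/2$, and let $Y$ given $X=1$ be distributed as $Z$.
Let $Y$ given $X=0$ be distributed as $Z^3$ in the first and as $\widetilde Z^3$ in the second.
Taking $A_0$, $A_1$, and $X$ independent generates each, with the stated properties.

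Consider any structure that generates the data and is homogeneous through order $r\ge4$.
Then $\Var(D_1)=15+1-2\E[A_0A_1]$, and $\E[A_1^4\mid X=0]=\E[A_1^4\mid X=1]=3$.
Young's inequality $A_0A_1\le\frac34|A_0|^{4/3}+\frac14A_1^4$, applied given $X=0$, yields
\[
\E[A_0A_1]\le\tfrac34\,\E\big[|Y|^{4/3}\mid X=0\big]+\tfrac34 .
\]
For the first distribution the right side is $3$.
This value is attained by $(A_0,A_1)=(Z^3,Z)$ independent of $X$, so the sharp lower bound on $\Var(D_1)$ is $10$.
For the second the right side is $3-9\sqrt6/128$, so $\Var(D_1)\ge10+9\sqrt6/64$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Alexander, J., and A. Hirschowitz (1995). Polynomial interpolation in several variables. \emph{Journal of Algebraic Geometry} 4, 201--222.
\item Beresteanu, A., I. Molchanov, and F. Molinari (2011). Sharp identification regions in models with convex moment predictions. \emph{Econometrica} 79, 1785--1821.
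\item Berg, C. (1988). The cube of a normal distribution is indeterminate. \emph{Annals of Probability} 16, 910--913.
\item Bernard, C., J. Chen, L. R\"uschendorf, and S. Vanduffel (2023). Coskewness under dependence uncertainty. arXiv:2303.17266.
\item Bodmann, B. G., M. Ehler, and M. Gr\"af (2018). From low- to high-dimensional moments without magic. \emph{Journal of Theoretical Probability} 31, 2167--2193.
\item Botosaru, I., and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085, versions of August 31 and December 4.
\item Emsalem, J., and A. Iarrobino (1995). Inverse system of a symbolic power, I. \emph{Journal of Algebra} 174, 1080--1090.
\item Hashimoto, N., Y. Kawakami, and J. Tian (2026). Identification and bounding of central moments of causal effects using marginal moments information. arXiv:2607.04957.
\item Hermann, P., and H. Holzmann (2025). Bounded support in linear random coefficient models: Identification and variable selection. \emph{Econometric Theory}; arXiv:2107.03245.
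\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
\item Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Schennach, S. M. (2014). Entropic latent variable integration via simulation. \emph{Econometrica} 82, 345--385.
\end{list}

\end{document}
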